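\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\tran}{^T}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\suchthat}{\,:\,}
\newcommand{\xbar}{\bar{x}}
\newcommand{\ybar}{\bar{y}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\tbar}{\bar{t}}
\newcommand{\lam}{\lambda}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\LOP}{{\rm LOP}}

\title{Local minimizers in bilinear optimization over ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the local minimizers of a bilinear objective, with linear terms,
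over the product of two ellipsoids. Burer and Anstreicher solved this problem
globally using the Lorentz positive cone. We show that it has at most three
strict local minimizers, whatever the dimensions, and that three can occur as
soon as both dimensions are at least two. Outside an explicit degenerate
family there are at most two local non-global minimizers, and each satisfies
the second-order sufficient condition. We also obtain eigenvalue tests for
local and global optimality, and a secular equation in one variable that
gives all local minimizers for almost all data.
\end{abstract}

\section{Introduction}

For $n,m\ge 2$, let $c\in\Rbb^m$, $d\in\Rbb^n$ and $R\in\Rbb^{n\times m}$, and
consider the bilinear problem
\begin{eqnarray}
&\min& f(x,y)=c\tran x + d\tran y + y\tran R x\label{eq:bilinear}\\
&{\rm s.t.}& \norm{x}\le 1,\quad \norm{y}\le 1.\nonumber
\end{eqnarray}
Any two full-dimensional ellipsoids can be brought to this form by affine
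maps. Let $\LOP(n+1,m+1)$ be the Lorentz positive cone, consisting of the
matrices that send the second-order cone of $\Rbb^{m+1}$ into that of
$\Rbb^{n+1}$. A number $\alpha$ is a lower bound for \eqref{eq:bilinear} exactly
when
\[
M(\alpha)=\begin{pmatrix} -\alpha & c\tran\\ d & R\end{pmatrix}\in\LOP(n+1,m+1).
\]

In \cite{BA}, Burer and Anstreicher used this fact to solve
\eqref{eq:bilinear} in polynomial time, although its Shor relaxation can have a
gap. One of their methods rests on Hildebrand's semidefinite description of
$\LOP$ \cite{Hildebrand}. Another bisects on $\alpha$ and tests membership in
$\LOP$ by solving a trust-region subproblem (TRS). These methods concern the
global minimum. The question considered here is how many local minimizers
\eqref{eq:bilinear} can have. To our knowledge it has not been studied before.

For TRS the answer is classical. Mart\'inez \cite{Martinez} showed that there is
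at most one local non-global minimizer, and Wang and Xia \cite{WX} showed that
it always satisfies the second-order sufficient condition. When the ball is
replaced by one general quadratic constraint there can be two local non-global
minimizers \cite{WSX}, and under a joint definiteness assumption there are no
more than two \cite{AZY}. Problem \eqref{eq:bilinear} has two quadratic
constraints, and in that setting the second-order sufficient condition can fail
at a strict local non-global minimizer \cite{SLX}. Nor is there a general reason
to expect a dimension-free count. On the common boundary of two quadratic
constraints, a level set of the objective is an intersection of three quadrics,
and such an intersection in dimension $N$ can have about $N^2/4$ components
\cite{DIK}. Applying Mart\'inez's theorem to the membership test of \cite{BA} does
not give a count either, because the TRS in that test changes with $\alpha$.

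In Section \ref{sec:kkt} we set aside a degenerate family of instances and show
that the KKT points of the others are governed by the product of their two
multipliers. Section \ref{sec:count} contains the main results. We prove that
\eqref{eq:bilinear} has at most three strict local minimizers, characterize the
local non-global minimizers, and give an instance that attains the bound for
all $n,m\ge2$. In Section \ref{sec:applications} we derive a secular equation and
apply the bound to two related problems.

\medskip
\noindent{\bf Notation} We write $\norm{\cdot}$ for the Euclidean norm and the
induced matrix norm, $x^\perp$ for the orthogonal complement of $x$, and
$A\succeq 0$ when $A$ is positive semidefinite. A local minimizer is
\emph{strict} if all other feasible points in some neighborhood have larger
objective value. The \emph{sphere} is the unit sphere in $\Rbb^m$, and a
\emph{circle} is an intersection of the sphere with a two-dimensional affine
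plane that contains more than one point.

\section{KKT points of the bilinear problem}\label{sec:kkt}

\subsection{Split instances}

We say that an instance of \eqref{eq:bilinear} is \emph{split} if
\begin{equation}\label{eq:split}
f(x,y)=\alpha+(1-e\tran x)\,\ell(y)\qquad\mbox{or}\qquad
f(x,y)=\alpha+\ell(x)\,(1-e\tran y)
\end{equation}
for a constant $\alpha$, a unit vector $e$ and an affine function $\ell$. Such
instances can be solved by inspection.

\begin{lemma}\label{lem:split}
A split instance has at most one strict local minimizer, and all of its local
non-global minimizers have the value $\alpha$ from \eqref{eq:split}.
\end{lemma}

\begin{proof}
Assume the first form, and let $(x,y)$ be a local minimizer. If $\ell(y)=0$, then
$f(\cdot,y)\equiv\alpha$. If $\ell(y)>0$, then $x=e$ and $f(x,\cdot)\equiv\alpha$. In
both cases the minimizer is not strict. If $\ell(y)<0$, then $x=-e$ and $y$
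minimizes $\ell$ over the ball, so $(x,y)$ is a global minimizer. It is strict
only if $\ell$ is nonconstant, and then it is unique.
\end{proof}

We call $(\xbar,\ybar)$ a \emph{proper KKT point} if
\begin{equation}\label{eq:kkt}
c+R\tran\ybar=-\mu\xbar,\qquad d+R\xbar=-\nu\ybar,\qquad
\norm{\xbar}=\norm{\ybar}=1,\qquad \mu,\nu>0,
\end{equation}
and we call $\lam=\mu\nu$ its \emph{multiplier product}. A proper KKT point is
determined by $\xbar$, since $\ybar=-(R\xbar+d)/\norm{R\xbar+d}$. Minimizing $f$
over $y$ gives the function
\[
F(x)=c\tran x-\norm{Rx+d}.
\]

\begin{lemma}\label{lem:proper}
Suppose that $(\xbar,\ybar)$ is a local minimizer of an instance that is not
split. Then $(\xbar,\ybar)$ is a proper KKT point, and $\xbar$ is a local minimizer
of $F$ on the sphere.
\end{lemma}

\begin{proof}
If $R\xbar+d=0$, then $f(x,y)=f(\xbar,\ybar)+(x-\xbar)\tran(c+R\tran y)$ for all $x$
and $y$. For every feasible $y$ near $\ybar$, local optimality forces $c+R\tran y$ to
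be zero when $\norm{\xbar}<1$, and to be a multiple of $\xbar$ when
$\norm{\xbar}=1$. These $y$ form a set with nonempty interior, so the same holds
for all $y\in\Rbb^n$, and the instance is split. Therefore $R\xbar+d\ne0$, and
similarly $R\tran\ybar+c\neq0$.

Each of $\xbar$ and $\ybar$ now minimizes a nonzero linear function over a ball,
which gives \eqref{eq:kkt}. Finally $F(x)=f(x,y(x))$, where
$y(x)=-(Rx+d)/\norm{Rx+d}$ is continuous near $\xbar$ and $y(\xbar)=\ybar$.
\end{proof}

\subsection{Properties of the multiplier product}

For $\lam>0$ let
\[
B(\lam)=\lam I+cc\tran-R\tran R .
\]
The next lemma combines the S-lemma description of Lorentz positive matrices
\cite{LS} with the usual argument for global optimality in TRS \cite{MS}.

\begin{lemma}\label{lem:identity}
Suppose that $(\xbar,\ybar)$ is a proper KKT point with value $\alpha$ and
multiplier product $\lam$. Then for all $x\in\Rbb^m$,
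\begin{equation}\label{eq:identity}
(c\tran x-\alpha)^2-\norm{Rx+d}^2=(x-\xbar)\tran B(\lam)(x-\xbar)+\lam(1-\norm{x}^2).
\end{equation}
Moreover $(\xbar,\ybar)$ is a global minimizer, that is,
$M(\alpha)\in\LOP(n+1,m+1)$, if and only if $B(\lam)\succeq0$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $c\tran\xbar-\alpha=\nu=\norm{R\xbar+d}$. Both sides of
\eqref{eq:identity} therefore vanish at $\xbar$ and have gradient
$2\nu(c+R\tran\ybar)=-2\lam\xbar$ there. They also have the same Hessian, so they
are equal.

If $(\xbar,\ybar)$ is a global minimizer, the left side of \eqref{eq:identity} is
nonnegative on the sphere. Every $u\notin\xbar^\perp$ is a multiple of $x-\xbar$
for some $x$ on the sphere, so $B(\lam)\succeq0$. Conversely, if $B(\lam)\succeq0$
then the left side is positive on the open ball, so $c\tran x-\alpha$ has no zero
there. Since this function is positive at $\xbar$, we obtain
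$c\tran x-\alpha\ge\norm{Rx+d}$ on the ball, which is $F\ge\alpha$.
\end{proof}

For comparison, semidefinite duality shows that the Shor bound equals $\alpha$ if
and only if the Hessian of the Lagrangian is positive semidefinite, which is the
condition $\lam I-R\tran R\succeq0$. The Lorentz positive cone thus improves on the
Shor certificate by the rank-one term $cc\tran$.

The left side of \eqref{eq:identity} is the product of $F(x)-\alpha$ and a function
that equals $2\nu$ at $\xbar$. For a smooth curve $x(\theta)$ on the sphere with
$x(0)=\xbar$ and $x'(0)=u$, it follows that
\begin{equation}\label{eq:second}
\frac{d^2}{d\theta^2}F(x(\theta))\Big|_{\theta=0}=\frac{u\tran B(\lam)u}{\nu}.
\end{equation}
In particular $B(\lam)$ is positive semidefinite on $\xbar^\perp$ at a local
minimizer. For $u\in\xbar^\perp$ we also have $c\tran u=-\ybar\tran Ru$, and therefore
\[
\frac{u\tran B(\lam)u}{\nu}
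=\mu\norm{u}^2-\frac{\norm{(I-\ybar\ybar\tran)Ru}^2}{\nu}
=\min_{v\in\ybar^\perp}\left(\mu\norm{u}^2+2v\tran Ru+\nu\norm{v}^2\right).
\]
Thus the standard second-order sufficient condition for \eqref{eq:bilinear} holds
at $(\xbar,\ybar)$ if and only if $B(\lam)$ is positive definite on $\xbar^\perp$.

The stationary values of a quadratic on one sphere are ordered by their
multipliers \cite{FG}. The multiplier product has the same property.

\begin{lemma}\label{lem:order}
Suppose that $(x,y)$ and $(x',y')$ are proper KKT points with values
$\alpha,\alpha'$ and multipliers $(\mu,\nu)$, $(\mu',\nu')$. Then
\[
(\nu+\nu')(\alpha'-\alpha)=(\mu\nu-\mu'\nu')(1-x\tran x').
\]
\end{lemma}

\begin{proof}
Let $X=1-x\tran x'$ and $Y=1-y\tran y'$. By \eqref{eq:kkt},
$f(x,y')=\alpha+\nu Y=\alpha'+\mu'X$ and $f(x',y)=\alpha+\mu X=\alpha'+\nu'Y$.
Eliminating $Y$ gives the result.
\end{proof}

\section{The number of local minimizers}\label{sec:count}

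We will divide the local minimizers into two kinds by comparing their multiplier
products with the threshold
\begin{equation}\label{eq:kappa}
\kappa=\max\set{\norm{Rw}^2\suchthat\norm{w}=1,\ c\tran w=0}.
\end{equation}
Each kind can then be counted on a suitable circle.

\subsection{Restriction to a circle}

In this subsection we assume that the instance is not split, and we let $\Mcal$
be the set of $x$-components of its local minimizers. Let $\Gamma$ be a circle
with center $x^0$ and radius $\rho$. Choose orthonormal vectors $v,w$ parallel to
its plane with $c\tran w=0$, which is always possible. The points of $\Gamma$ are
\[
x=x^0+\rho(sv+tw),\qquad s^2+t^2=1,
\]
and $x^0$ is orthogonal to $v$ and $w$. We identify $x$ with $(s,t)$. Substituting
$t^2=1-s^2$, we have on $\Gamma$
\[
c\tran x=\gamma_0+\gamma s,\qquad \phi:=\norm{Rx+d}^2=p(s)+t\beta(s),
\]
where $p$ is a polynomial of degree at most two and $\beta(s)=\beta_0+\beta_1s$. Let
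\[
\Gamma_+=\set{(s,t)\in\Gamma\suchthat t\beta(s)\ge0},\qquad
\Gamma_-=\set{(s,t)\in\Gamma\suchthat t\beta(s)<0}.
\]
A point $(s,t)$ is in $\Gamma_-$ exactly when its mirror image $(s,-t)$ has a
smaller value of $F$.

\begin{lemma}\label{lem:circle}
Suppose that $F$ is not constant on $\Gamma$. Then
\begin{itemize}
\item[\rm (i)] $\Gamma_+$ contains at most two points of $\Mcal$;
\item[\rm (ii)] $\Gamma_-$ contains at most one point of $\Mcal$;
\item[\rm (iii)] if the second derivative of $F$ along $\Gamma$ vanishes at
$\xbar\in\Mcal\cap\Gamma$, then $\xbar$ minimizes $F$ over $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\Mcal\cap\Gamma\neq\emptyset$. By Lemma \ref{lem:proper},
$\phi>0$ on $\Mcal\cap\Gamma$. The affine map $Rx+d$ is therefore not identically
zero on the plane, and $\phi$ has at most two zeros on $\Gamma$.

On each of the half circles $t>0$ and $t<0$ we use $s\in(-1,1)$ as the coordinate,
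and we denote derivatives in $s$ by primes. From $t''=-1/t^3$ and $t'''=-3s/t^5$
we obtain $\phi'''=-3(\beta_1+\beta_0s)/t^5$. Let $K=(\phi')^2-2\phi\phi''$. Then
\begin{equation}\label{eq:K}
K'=-2\phi\phi'''=\frac{6\phi\,(\beta_1+\beta_0s)}{t^5},
\qquad\mbox{and}\qquad
F''=\frac{K}{4\phi^{3/2}}\ \mbox{ where }\phi>0 .
\end{equation}
Since $\phi\ge0$, we have $K=0$ wherever $\phi=0$. Hence $F$ is smooth and strictly
convex in $s$ on any arc where $K>0$. At a point of $\Mcal$ with $t\ne0$ we have
$F'=0$ and $K\ge0$.

\medskip
\noindent\emph{Case 1: $\beta\not\equiv0$.} Let $s_0=-\beta_0/\beta_1$ if
$\abs{\beta_0}\le\abs{\beta_1}$, and $s_0=-\beta_1/\beta_0$ otherwise. In either
case $\beta(s)(\beta_1+\beta_0s)$ has the sign of $s-s_0$ for $\abs{s}<1$. In
particular $\beta$ has no zero in $(-1,1)$ except possibly $s_0$. By \eqref{eq:K},
$K'$ has the sign of $t\beta(s)(s-s_0)$ when $s\ne s_0$ and $\phi>0$. This gives the
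following property.
\begin{quote}
$(*)$ As $s$ moves away from $s_0$ along a half circle, $K$ strictly increases on
$\Gamma_+$ and strictly decreases on $\Gamma_-$.
\end{quote}

To prove (i), suppose that $\Gamma_+$ contains three points of $\Mcal$. They have
distinct values of $s$. Indeed, if $(s,t)$ and $(s,-t)$ with $t\neq0$ were both
among them, then $\beta(s)=0$. The condition $\phi'=2\gamma\sqrt{\phi}$ at both
points would then give $\beta_1=0$, and so $\beta\equiv0$.

Let $(\sbar,\tbar)$ be the point with the middle value of $s$, so that
$\tbar\ne0$. Its half circle contains an arc in $\Gamma_+$ that starts at
$(\sbar,\tbar)$, moves away from $s_0$, and ends at $s=1$ or $s=-1$. This is clear
if $\beta(\sbar)\ne0$. If $\beta(\sbar)=0$, then $\sbar=s_0$ and $\beta$ changes sign
there, and we take the side on which $t\beta(s)>0$. By $(*)$, $K>0$ in the interior
of this arc. Since $F'=0$ at its starting point, $F$ strictly increases along the
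whole closed arc, which therefore contains no other local minimizer. But the
closed arc contains every point of $\Gamma_+$ strictly on that side of $\sbar$,
including one of the other two points. This is a contradiction.

To prove (ii), suppose that $\Gamma_-$ contains two points of $\Mcal$. Their first
coordinates satisfy $-1<s_1<s_2<1$. Let $F_-(s)$ be the larger of the two values
of $F$ at $(s,\pm\sqrt{1-s^2})$, so that $F=F_-$ on $\Gamma_-$. We have $K\geq0$ at
both points. By $(*)$, $K>0$ at every point of $\Gamma_-$ with
$s\in(s_1,s_2)\setminus\set{s_0}$: compare with $s_1$ if $s<s_0$, and with $s_2$ if
$s>s_0$. Thus $F_-''>0$ on $(s_1,s_2)\setminus\set{s_0}$.

If $s_1<s_0<s_2$, then $K$ has a positive limit as $s$ increases to $s_0$ along
$\Gamma_-$. The smaller of the two values of $\phi$ at $s_0$ is therefore positive.
Near $s_0$ the function $F_-$ is then the maximum of two smooth functions, so its
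derivative cannot jump downward. In all cases $F_-'$ is strictly increasing on
$[s_1,s_2]$, which contradicts $F_-'(s_1)=F_-'(s_2)=0$.

To prove (iii), let $\xbar=(\sbar,\tbar)$. Because $\xbar$ is a local minimizer, the
first three derivatives of $F$ along $\Gamma$ all vanish there. If $\tbar=0$, we use
$t$ as the local coordinate. Then $s$ is an even function of $t$, and
\[
F(t)-F(-t)=\frac{-2t\beta(s)}{\sqrt{\phi(t)}+\sqrt{\phi(-t)}} .
\]
The right side vanishes to order exactly one if $\beta(\sbar)\ne0$, and exactly
three if $\beta(\sbar)=0$. Both are impossible, so $\tbar\ne0$, and $K=K'=0$ at
$\xbar$. By \eqref{eq:K}, $\beta_1+\beta_0\sbar=0$. Hence $\abs{\beta_1}<\abs{\beta_0}$,
$\sbar=s_0$, and $\beta$ has no zero in $[-1,1]$.

If $\xbar\in\Gamma_-$, then $(*)$ gives $K<0$ on both sides of $\xbar$, so $\xbar$ is
not a local minimizer. Therefore $\xbar\in\Gamma_+$, and $K>0$ on the rest of its
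half circle. It follows that $\xbar$ minimizes $F$ over $\Gamma_+$, and hence over
$\Gamma$.

\medskip
\noindent\emph{Case 2: $\beta\equiv0$.} Now $\Gamma_-$ is empty,
$F=\gamma_0+\gamma s-\sqrt{p(s)}$ depends only on $s$, and $K$ is the discriminant
of $p$. If $K>0$, then $F$ is strictly convex on $[-1,1]$. It has at most two local
minimizers on $\Gamma$, and they minimize $F$ over $\Gamma$.

If $K\le0$, then $F$ is concave on $[-1,1]$. We claim that $F'\ne0$ at each
$\xbar\in\Mcal\cap\Gamma$. Otherwise $\xbar$ is both a maximizer and a local
minimizer on $\Gamma$, so $F$ is constant on an arc around $\xbar$. Then $K=0$, and
$p$ is the square of an affine function. Since $F$ is not constant, this affine
function has a zero $s_*\in(-1,1)$. The map $Rx+d$ vanishes at the two points of
$\Gamma$ with $s=s_*$, so on the plane it equals $(s-s_*)r$ for a fixed vector $r$.
The minimizing $y$ is therefore the same vector $\ybar$ for all $x\in\Gamma$ near
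$\xbar$, and $f(x,\ybar)=F(x)=f(\xbar,\ybar)$ for these $x$. This contradicts
$f(x,\ybar)=f(\xbar,\ybar)+\mu(1-\xbar\tran x)$ with $\mu>0$, and proves the claim.

Consequently $\Mcal\cap\Gamma$ can contain only the two points with $s=\pm1$. With
$s=\cos\theta$, the second derivative of $F$ in $\theta$ at such a point is
$\mp F'\ne0$. This proves (i) and (iii).
\end{proof}

\subsection{The general case}

\begin{theorem}\label{thm:count}
Every instance of \eqref{eq:bilinear} has at most three strict local minimizers.
If the instance is not split, then
\begin{itemize}
\item[\rm (a)] it has at most two local non-global minimizers, and if it has two
then the global minimizer is unique;
\item[\rm (b)] it has at most three local minimizers in all, unless it has
infinitely many global minimizers.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:split} we may assume that the instance is not split. By Lemma
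\ref{lem:proper}, the local minimizers then correspond one-to-one to the points
of $\Mcal$. Say that $\xbar\in\Mcal$ is of the \emph{first kind} if its multiplier
product satisfies $\lam\ge\kappa$, and of the \emph{second kind} if $\lam<\kappa$,
where $\kappa$ is from \eqref{eq:kappa}. Since $w\tran B(\lam)w=\lam-\norm{Rw}^2$ for
unit vectors $w\in c^\perp$, Lemma \ref{lem:identity} shows that global minimizers
are of the first kind.

Suppose that $\xbar\in\Mcal$ lies on a circle and has coordinates $(s,t)$ as above.
Its mirror image $x=\xbar-2\rho tw$ has
$c\tran x-\alpha=c\tran\xbar-\alpha=\norm{R\xbar+d}$. Substituting this $x$ into
\eqref{eq:identity} gives
\begin{equation}\label{eq:mirror}
t\beta(s)=2\rho^2t^2\left(\lam-\norm{Rw}^2\right).
\end{equation}

We first show that at most one point is of the second kind. Let $w$ attain the
maximum in \eqref{eq:kappa}. At a point $\xbar$ of the second kind
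$w\tran B(\lam)w<0$, so $w\tran\xbar\ne0$ by \eqref{eq:second}. If there were two such
points, we could choose a plane that contains both and is parallel to $w$. On the
resulting circle both points have $t=w\tran\xbar/\rho\ne0$, so by \eqref{eq:mirror}
both lie in $\Gamma_-$. In particular $F$ is not constant on $\Gamma$, and this
contradicts Lemma \ref{lem:circle}(ii).

Next, any three distinct points of the sphere lie on a circle. If they are of the
first kind, then by \eqref{eq:mirror} they lie in $\Gamma_+$, because
$\norm{Rw}^2\le\kappa$ for any admissible $w$. By Lemma \ref{lem:circle}(i), $F$ is
constant on the circle through any three points of the first kind.

There are now two possibilities. If some point of the first kind is not global,
then that point and one global minimizer are the only points of the first kind,
since $F$ takes different values at these two. Otherwise all points of the first
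kind are global. In that case there are either at most two of them, or each lies
on a circle of global minimizers of $F$. In the last situation none of the
corresponding minimizers of \eqref{eq:bilinear} is strict, since $y(x)$ is
continuous. Adding the one possible point of the second kind proves all of the
assertions.
\end{proof}

The next theorem is the analog for \eqref{eq:bilinear} of the result of Wang and
Xia \cite{WX}. Together with Lemma \ref{lem:identity}, it decides local and global
optimality by eigenvalue computations.

\begin{theorem}\label{thm:second}
Suppose that the instance is not split. Then $(\xbar,\ybar)$ is a local non-global
minimizer if and only if it is a proper KKT point whose matrix $B(\lam)$ is
positive definite on $\xbar^\perp$ but is not positive semidefinite. In particular,
every local non-global minimizer satisfies the second-order sufficient condition.
\end{theorem}

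\begin{proof}
The conditions are sufficient by Lemma \ref{lem:identity} and the discussion
following \eqref{eq:second}. Conversely, a local non-global minimizer is a proper
KKT point, $B(\lam)\not\succeq0$, and $B(\lam)$ is positive semidefinite on
$\xbar^\perp$. Suppose that $u\tran B(\lam)u=0$ for a nonzero $u\in\xbar^\perp$, and let
$(x^*,y^*)$ be a global minimizer. Since $x^*-\xbar\notin\xbar^\perp$, the plane
through $\xbar$ with directions $u$ and $x^*-\xbar$ cuts the sphere in a circle. This
circle contains $x^*$ and is tangent to $u$ at $\xbar$. By \eqref{eq:second} the
second derivative of $F$ along it vanishes at $\xbar$, while $F(x^*)<F(\xbar)$. This
contradicts Lemma \ref{lem:circle}(iii).
\end{proof}

\subsection{An instance with three local minimizers}

Consider the instance with $n=m=2$ and
\begin{equation}\label{eq:example}
R=\begin{pmatrix}13&6\\6&0\end{pmatrix},\qquad
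c=d=\begin{pmatrix}-14\\-6\end{pmatrix},\qquad\mbox{so that}\qquad
B(\lam)=\begin{pmatrix}\lam-9&6\\6&\lam\end{pmatrix}.
\end{equation}
Table \ref{tab:example} lists three solutions of \eqref{eq:kkt}. In the last column
$u$ is a unit vector in $x^\perp$, so all three are strict local minimizers. Since
$B(12)\succeq0$, the first two are global.

\begin{table}[htbp]
\centering
\caption{Local minimizers of the instance \eqref{eq:example}.}\label{tab:example}
\vskip 10pt
\begin{tabular}{c c c c c c c}
\toprule
$x$ & $y$ & $\mu$ & $\nu$ & $\lam$ & $f(x,y)$ & $u\tran B(\lam)u$\\
\midrule
$(0,1)$ & $(4/5,3/5)$ & $6/5$ & $10$ & $12$ & $-16$ & $3$\\
$(4/5,3/5)$ & $(0,1)$ & $10$ & $6/5$ & $12$ & $-16$ & $3$\\
$(1,0)$ & $(1,0)$ & $1$ & $1$ & $1$ & $-15$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:sharp}
For all $n,m\ge2$ there is a nonempty open set of data $(c,d,R)$ for which
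\eqref{eq:bilinear} has exactly three local minimizers, two of them non-global.
\end{proposition}

\begin{proof}
Pad the data \eqref{eq:example} and the three points with zeros. The multipliers
are unchanged and $B(\lam)$ acquires a diagonal block $\lam I$, so the second-order
sufficient condition still holds at each point. By the implicit function theorem
the three minimizers persist, and remain strict, under small changes of the data.
Now add $\epsilon x_1$ to the objective for a small $\epsilon>0$, where $x_1$ is the
first coordinate of $x$. The first point in the table still has value $-16$, while
the minimizers near the other two have larger values. This instance and all
nearby ones therefore have two local non-global minimizers. They are not split, by
Lemma \ref{lem:split}, so Theorem \ref{thm:count}(a) completes the proof.
\end{proof}

\section{Computation and related problems}\label{sec:applications}

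\subsection{A secular equation}

For a general problem with two quadratic constraints, the KKT points can be found
from a two-parameter eigenvalue problem \cite{SNTI}. For \eqref{eq:bilinear} one
parameter is enough. If $\lam>0$ is not an eigenvalue of $R\tran R$, let
\begin{gather*}
a(\lam)=1+c\tran(\lam I-R\tran R)^{-1}c,\qquad
b(\lam)=1+d\tran(\lam I-RR\tran)^{-1}d,\\
h(\lam)=d\tran R(\lam I-R\tran R)^{-1}c .
\end{gather*}
On the open set where $a(\lam)b(\lam)>0$, define
\[
g(\lam)=h(\lam)-\sgn(a(\lam))\sqrt{\lam\,a(\lam)\,b(\lam)} .
\]

\begin{proposition}\label{prop:secular}
For each $R$ and almost every $(c,d)$, the proper KKT points correspond one-to-one,
through their multiplier products, to the roots of $g'(\lam)=0$. The point
corresponding to a root $\lam$ has value $g(\lam)$ and multipliers
$\nu=\sqrt{\lam b(\lam)/a(\lam)}$ and $\mu=\lam/\nu$. Every local minimizer arises in
this way, and the largest root gives the global minimizer.
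\end{proposition}

\begin{proof}
Equations \eqref{eq:kkt} express $(c,d)$ as an analytic function of
$(\xbar,\ybar,\mu,\nu)$, which ranges over a connected manifold of dimension $n+m$.
On this manifold $\det(\lam I-R\tran R)\det B(\lam)$ is analytic, and it is nonzero
when $\lam>\norm{R}^2$. Its zero set, and therefore the image of that set, has
measure zero. A split instance has $\norm{c}=\norm{R}$ or $\norm{d}=\norm{R}$. Thus
for almost every $(c,d)$ the instance is not split, and at each proper KKT point
$a(\lam)=\det B(\lam)/\det(\lam I-R\tran R)$ is defined and nonzero.

Let $\mu,\nu>0$ be such that $\lam=\mu\nu$ is not an eigenvalue of $R\tran R$. The
Lagrangian $f+\frac{\mu}{2}(\norm{x}^2-1)+\frac{\nu}{2}(\norm{y}^2-1)$ then has a
unique stationary point $(x,y)$. Block inversion of its Hessian shows that the
stationary value is
\[
\Psi(\mu,\nu)=h(\lam)-\tfrac12\big(\nu a(\lam)+\mu b(\lam)\big).
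\]
The partial derivatives of $\Psi$ are $(\norm{x}^2-1)/2$ and $(\norm{y}^2-1)/2$, so
$(x,y)$ is a proper KKT point exactly when $\nabla\Psi=0$. In the coordinates
$(\lam,\nu)$, the derivative in $\nu$ vanishes exactly when
$\nu^2a(\lam)=\lam b(\lam)$. For $a(\lam)\ne0$ this requires $a(\lam)b(\lam)>0$ and
determines $\nu$. With this $\nu$, the value of $\Psi$ is $g(\lam)$ and its derivative
in $\lam$ is $g'(\lam)$. The final assertions follow from Lemmas \ref{lem:proper} and
\ref{lem:order}.
\end{proof}

After one singular value decomposition of $R$, each evaluation of $g$ or $g'$ takes
$O(\min(n,m))$ operations. Theorem \ref{thm:second} identifies the roots, at most
two, that give local non-global minimizers. We have not studied the numerical
behavior of this approach.

\subsection{Additional linear constraints}

A local non-global minimizer can become optimal when constraints are added. This
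is the basis of face enumeration methods for TRS with linear constraints
\cite{BM}, and Theorem \ref{thm:count} gives the corresponding count for the
bilinear problem.

\begin{corollary}
Suppose that $k$ linear inequalities, each involving only $x$ or only $y$, are added
to \eqref{eq:bilinear}. Then each face of the polyhedron that they define has at
most three strict local minimizers in its relative interior. In particular there
are at most $3\cdot2^k$ strict local minimizers.
\end{corollary}

\begin{proof}
Such a point is a strict local minimizer of \eqref{eq:bilinear} restricted to the
affine hull of the face. The restricted problem is again bilinear over two balls.
If both have dimension at least two, Theorem \ref{thm:count} applies. Otherwise one
ball has at most two extreme points. At a strict local minimizer its variable is
one of these points, and the other variable is then uniquely determined.
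\end{proof}

\subsection{Product states of two qubits}

The pure states of a qubit are parametrized by unit vectors in $\Rbb^3$. In these
coordinates, the energy of a product state under a two-qubit Hamiltonian is a
constant plus a function $f(x,y)$ with $n=m=3$, and every such function occurs.

\begin{corollary}
The energy of a two-qubit Hamiltonian has at most three strict local minimizers
among pure product states, and this bound is attained.
\end{corollary}

\begin{proof}
At a strict local minimizer on the product of the two spheres, each variable is a
strict local minimizer of a linear function on a sphere, so \eqref{eq:kkt} holds.
Since $\mu,\nu>0$, moving a nearby $x$ or $y$ radially outward decreases $f$. The
point is therefore a strict local minimizer of \eqref{eq:bilinear}, and Theorem
\ref{thm:count} applies. The bound is attained by Proposition \ref{prop:sharp}.
\end{proof}

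\section{Conclusion}

We have shown that the largest possible number of strict local minimizers of a
bilinear objective over two ellipsoids is three, for all dimensions $n,m\ge2$. The
product of the two multipliers plays the role that the single multiplier plays for
TRS: it orders the KKT points, certifies global optimality and satisfies a secular
equation. In the instance \eqref{eq:example} the optimal multiplier product is less
than $\norm{R}^2$, so the Shor relaxation has a gap. We do not know whether an
instance with an exact Shor relaxation can have three strict local minimizers.

\end{document}
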